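# Dictionary-based Tensor Decomposition with Arbitrary Factors in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dictionary-based canonical polyadic decomposition of Cohen and Gillis, one factor of a third-order tensor consists of atoms of a known $L\times d$ dictionary. We show that when the dictionary is random, the two other factors need not be random, generic or well conditioned. Let $\kappa$ be the least number of linearly independent sets into which the columns of each of these two factors can be split. If $\kappa>L$, no dictionary makes the decomposition unique. If $\kappa$ and the square root of the rank are at most $L/\mathrm{polylog}(d)$, then with high probability the decomposition is unique and can be computed exactly in polynomial time. The two conditions match up to logarithmic factors unless the dictionary mode is strictly the shortest. For $n\times n\times n$ tensors and any two factors of full Kruskal rank, the admissible rank is $n^2/\mathrm{polylog}(d)$.

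## I. Introduction

Separating the sources in a multiway array is usually done with the canonical polyadic decomposition (CPD). In many applications the signatures along one mode, such as spectra or spreading codes, are known to belong to a library. Cohen and Gillis [1] built this knowledge into the model and called the result the dictionary CPD (DCPD).

Their work suggests that a dictionary can compensate for bad factors on the other modes. They proved that the DCPD can remain identifiable when a factor has collinear columns, and they tested it on increasingly ill-conditioned factors. However, their identifiability condition limits the rank to the length of the atoms. Their algorithms have no recovery guarantee, and they leave the sensitivity to initialization as an open problem.

This raises the question studied here. *For which pairs of factors does a dictionary make the decomposition unique, and for which pairs can it then be computed?* For random dictionaries, we show that one combinatorial quantity governs both questions. The conditioning of the factors only affects the running time, through their bit length.

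### Outline and contributions

- Section II introduces the density of a factor and states the main theorem. Section III discusses earlier work.
- Section IV proves that low density is necessary and, up to logarithmic factors and a bound on the rank, sufficient for identifiability. The main tool is a restricted isometry property that holds simultaneously in all coordinate systems on the two unknown modes.
- Section V gives a polynomial-time algorithm that needs no initial guess. Each iteration solves a semidefinite program, which either halves the error bound or yields better coordinates.

### Notation and vocabulary

Tensor notation follows [1]. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $x\lesssim y$ means that $x$ is at most an absolute constant times $y$. Covering numbers are written $N(\mathcal B,\|\cdot\|,s)$. The Kruskal rank of $A$ is $k_A$. We set $\ell=\log d$.

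A **stack** $Z=(Z_1,\dots,Z_d)$ is a list of matrices of equal size, called its blocks. We identify it with the matrix whose $j$th row is the vectorization of $Z_j$. The expressions $\|Z\|$, $\|Z\|_F$ and $DZ$ refer to that matrix.

The **density** $\kappa(A)$ of a matrix without zero columns is the least number of linearly independent sets into which its columns can be partitioned. By the Rado–Horn theorem [2],
$$\kappa(A)=\max_{I\neq\emptyset}\big\lceil |I|/\operatorname{rank}A_I\big\rceil. \tag{1}$$

## II. Dictionary CPD: Model and Main Result

Let $D\in\mathbb R^{L\times d}$ have atoms $D_1,\dots,D_d$, with $d\ge L\ge2$. The noiseless DCPD model of rank $R$ is
$$\mathcal T=(A\otimes DS\otimes C)\,\mathcal I_R .$$
The factors $A\in\mathbb R^{K\times R}$ and $C\in\mathbb R^{M\times R}$ have no zero column. As in Propositions 1, 3 and 4 of [1], the binary matrix $S$ selects $R$ distinct atoms.

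Write $a_j,c_j$ for the columns attached to atom $j$, with $a_j=c_j=0$ if that atom is not selected. Let $X$ be the stack with blocks $X_j=a_jc_j^T$. After unfolding, the model reads $\mathcal T=DX$. The DCPD is **unique** if $X$ is the only solution of $DZ=\mathcal T$ with at most $R$ nonzero blocks, all of rank one.

**Theorem 1.** *Let $G\in\mathbb R^{L\times d}$ have independent subgaussian entries of mean zero and variance one, for instance Gaussian or $\pm1$ entries. There are $\alpha_0,\alpha_1>0$, depending only on the subgaussian constant, with the following property. Fix any $A$, $C$, $S$ and any integer $\mu$ such that*
$$\max\{\kappa(A),\,\kappa(C),\,\sqrt R\}\le\mu\le\frac{L}{\alpha_0\log^{10}d}. \tag{2}$$
*Then, with probability at least $1-3\exp(-\alpha_1L/\log^2d)$ over $G$ and the random choices of the algorithm, the following hold for every dictionary $D=\Theta G$ with $\Theta$ invertible.*

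1. *The DCPD of $\mathcal T$ is unique.*
2. *Algorithm 1 converges linearly to a compressed copy of $X$, from which $X$ is obtained by solving two linear systems.*
3. *If $A,C,D$ are rational with at most $\beta$ bits per entry, then $X$ is computed exactly from $\mathcal T,D,\mu,\beta$ in time polynomial in $K,M,d,\beta$.*

**Near-optimality for each pair of factors.** Let $\kappa=\max\{\kappa(A),\kappa(C)\}$. Suppose that $L\ge\min(K,M)$, as for cubic tensors and in the simulations of [1]. Then $R\le\kappa L$, so (2) can be met as soon as $\kappa\le L/\mathrm{polylog}(d)$. Proposition 1 shows that $\kappa\le L$ is necessary for uniqueness, whatever the dictionary. In these formats, polynomial-time recovery therefore costs only a polylogarithmic factor in $L$ over identifiability.

**A multiplicative Kruskal bound.** Since $\kappa(A)\le\lceil R/k_A\rceil$, the theorem applies whenever
$$R\le\mu\cdot\min\{k_A,k_C,\mu\},\qquad \mu=\lfloor L/(\alpha_0\log^{10}d)\rfloor .$$
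Collinear columns are also allowed by (2), and the Khatri–Rao product $A\odot C$ may be rank deficient.

**Coherent dictionaries.** The matrix $\Theta$ is arbitrary and unknown to the algorithm, so the atoms may be arbitrarily correlated. In fact the proof only uses $\ker D\subseteq\ker G$. With $L/2$ in place of $L$, the theorem thus also covers Gaussian atoms of any invertible covariance added to at most $L/2$ fixed class baselines, because the baselines can be projected out.

## III. Related Works

### A. Dictionary-based and constrained decompositions

The closest result is Proposition 3 of [1]. It proves uniqueness when $A\odot C$ has full column rank and $\operatorname{spark}(D)>R$, which forces $R\le L$. Cohen [3] extends the model to sparse combinations of atoms and studies the coding step with the other factors known.

Sørensen and De Lathauwer give algebraic conditions for a CPD with a known factor [4], and multiplicative rank bounds for a Vandermonde factor [5]. The latter rely on shift invariance, which an unstructured dictionary lacks.

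### B. Overcomplete CPD

Consider $n\times n\times n$ tensors without a dictionary. Sivan [6] gives a polynomial-time algorithm under Kruskal's condition and its generalization by Lovitz and Petrov, both of which imply $R<3n/2$. For generic factors, rank $(2-\varepsilon)n$ is reached in [7].

For random components, rank $n^{3/2}/\mathrm{polylog}(n)$ is reached in [8]. There is low-degree evidence of hardness beyond $n^{3/2}$ [9], and the algorithm of [10] goes further only in superpolynomial time. We know of no published polynomial-time guarantee at superlinear rank that leaves two factors arbitrary and imposes no algebraic structure on the third.

### C. Sparse coding and demixing

When $K=M=1$, the density equals the sparsity, and Theorem 1 reduces to compressed sensing [11] with worse logarithmic factors. With many measurement vectors, supports of size close to $L^2$ can be recovered from uncorrelated Gaussian sources [12]. In blind demixing [13], each rank-one matrix is observed through its own random encoding matrix. In the DCPD the same $L$ scalars multiply every entry of a block, so much less randomness is available.

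### D. Borrowed techniques

The change of coordinates in Lemma 2 is an approximate form of the radial isotropic position of Barthe and Forster [14]. Alternating between progress and rescaling is inspired by Dunagan and Vempala [15]. Here, however, the vectors to be rescaled are unknown.

The semidefinite program uses the matrix perspective relaxation [16]. Lemmas 4 and 5 use row sampling and Maurey's empirical method, as in Rudelson and Vershynin [17].

## IV. Identifiability

### A. A necessary condition

**Proposition 1.** *If $\kappa(A)>L$ or $\kappa(C)>L$, then for every $D$ and $S$ the tensor $\mathcal T$ has a DCPD with fewer than $R$ terms.*

*Proof.* Suppose that $\kappa(C)>L$. By (1), some set $I$ of selected atoms satisfies $|I|>L\operatorname{rank}C_I$. Hence there is a relation $\sum_{j\in I}z_jD_j\otimes c_j=0$, with $z_i=1$ for some $i$. Replacing $a_j$ by $a_j-z_ja_i$ for all $j\in I$ preserves $\mathcal T$ and removes term $i$. ∎

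The order of the quantifiers in Theorem 1 is also necessary. Suppose that any $L$ atoms are independent and that $R\ge L+M$. Choosing the rows of $C$ generically in $\ker(DS)$ gives $k_C=M$ and $\sum_jD_j\otimes c_j=0$, so the same argument breaks uniqueness. The factors may be arbitrary, but they cannot be chosen after seeing the dictionary.

### B. Compression and rescaling

From now on assume (2) and set $m=16\mu$. Taking $\alpha_0$ large, we may assume that $d$ is large and that $m\le L\le d$.

**Lemma 1.** *Let $\Omega_A\in\mathbb Z^{m\times K}$ and $\Omega_C\in\mathbb Z^{m\times M}$ have independent entries, uniform in $\{1,\dots,2^L\}$. With probability at least $1-2R2^{-L}$, the matrices $\Omega_AA$ and $\Omega_CC$ have no zero column and have density less than $m/8$.*

*Proof.* Partition the columns of $A$ into at most $\mu$ independent sets, and cut these into pieces of size at most $m$. This gives at most $\mu+R/m<m/8$ pieces. For a piece $I$, the leading $|I|\times|I|$ minor of $\Omega_AA_I$ is a nonzero polynomial of degree $|I|$ in $\Omega_A$. By the Schwartz–Zippel lemma it vanishes with probability at most $|I|2^{-L}$. Sum over the pieces and repeat for $C$. ∎

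Fix such a compression, drawn independently of $G$. In what follows, $a_j,c_j\in\mathbb R^m$, $X$ and $\mathcal T$ denote the **compressed** objects. The original ones carry a superscript $0$.

A family $(U_j)$ of positive semidefinite $m\times m$ matrices is **spread** if
$$\operatorname{tr}U_j\le1\ \text{ for all } j,\qquad \sum_jU_j\preceq mI .$$
A family of vectors $(u_j)$ is spread if $(u_ju_j^T)$ is.

**Lemma 2.** *Let nonzero vectors $u_j\in\mathbb R^m$ have density at most $m/8$. For invertible $P$, put*
$$\Sigma(P)=\sum_j\frac{Pu_j(Pu_j)^T}{\|Pu_j\|^2},\qquad \Phi(P)=\sum_j\log\|Pu_j\|-\frac m8\log|\det P| .$$

*(a) There is $\omega<\infty$ such that $\Phi(I)-\Phi(P)\le\omega$ whenever $\|P\|\le1$. For rational vectors, $\omega$ is polynomial in their total bit length.*

*(b) If $H\succeq0$ and $\operatorname{tr}H\le1$, then*
$$\Phi\big((I-H/2)P\big)\le\Phi(P)-\tfrac38\langle H,\Sigma(P)\rangle+\tfrac m8\operatorname{tr}H .$$

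*(c) Some invertible $P$ satisfies $\Sigma(P)\preceq mI$.*

*Proof.* (a) Partition the vectors into at most $m/8$ independent sets $J$. Let $\operatorname{vol}$ denote the volume of a parallelepiped. All singular values of $P$ are at most one, so Hadamard's inequality gives
$$\prod_{j\in J}\|Pu_j\|\ge\operatorname{vol}(Pu_J)\ge|\det P|\operatorname{vol}(u_J).$$
Since $|\det P|\le1$, it follows that $\Phi(P)\ge\sum_J\log\operatorname{vol}(u_J)$. Rational vectors can be scaled to integer ones without changing $\Phi(I)-\Phi(P)$. The volumes are then at least one, and $\omega=\sum_j\log\|u_j\|$ works.

(b) For a unit vector $x$ we have $\|(I-H/2)x\|^2\le1-\frac34x^THx$. Also $-\log\det(I-H/2)\le\operatorname{tr}H$. Take logarithms in the first inequality and sum.

(c) Start from $P=I$. While $\Sigma(P)$ has a unit eigenvector $x$ with eigenvalue above $m$, apply (b) with $H=xx^T$. Each step lowers $\Phi$ by at least $m/4$, so the process stops by (a). ∎

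### C. A restricted isometry in all coordinate systems

The following published results will be used.

**(T1) Sign patterns [18].** The number of sign patterns of $s\ge2$ real polynomials of degree at most four in $v$ variables has logarithm $\lesssim v\log s$. Let $f:\mathbb R^v\to\mathbb R^w$ have degree at most four, and apply this to the polynomials $f_i-t$ with $t$ on a grid. It follows that, for $\gamma\le1$, any subset of $f(\mathbb R^v)\cap[-1,1]^w$ has a Euclidean $\gamma$-net, made of its own points, of log-size $\lesssim v\log(2w/\gamma)$.

**(T2) Matrix concentration [19].** Let $Y_i\succeq0$ be independent $n\times n$ matrices with $\|Y_i\|\le\rho$.

- If $\sum\mathbb EY_i=I$, then $\Pr[\lambda_{\min}(\sum Y_i)\le1/2]\le ne^{-1/(8\rho)}$.
- If $\rho=1$ and $\sum\mathbb EY_i\preceq mI$, then $\Pr[\|\sum Y_i\|\ge tm]\le n(e/t)^{tm}$ for $t\ge e$.

For fixed $n\times n$ matrices $F_i$ and independent standard Gaussians $g_i$, we have $\Pr[\|\sum g_iF_i\|\ge t]\le2ne^{-t^2/(2\sigma^2)}$, where $\sigma^2=\max\{\|\sum F_iF_i^T\|,\|\sum F_i^TF_i\|\}$.

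**(T3) Sudakov and Johnson–Lindenstrauss [20].** A set of Gaussian width $w$ has a Euclidean $\gamma$-net of log-size $\lesssim w^2/\gamma^2$. There is an integer $r\lesssim\ell$ such that, for any $d$ vectors, some matrix with $r$ rows changes each of their norms by a factor of at most $\sqrt2$.

**(T4) Chaos processes [21].** Let $\mathcal B$ be a set of stacks of Frobenius norm at most one, and let
$$\chi=1+\int_0^1\sqrt{\log N(\mathcal B,\|\cdot\|,s)}\,ds .$$
If $0<\epsilon\le1$ and $L\ge\alpha_2\chi^2/\epsilon^2$, then with probability at least $1-2e^{-\alpha_3\epsilon^2L}$,
$$\big|\,\|GZ\|_F^2/L-\|Z\|_F^2\,\big|\le\epsilon\qquad\text{for all }Z\in\mathcal B .$$
Here $\alpha_2,\alpha_3$ depend only on the subgaussian constant. This is Theorem 3.1 and inequality (2.1) of [21], applied to the Kronecker products $L^{-1/2}I_L\otimes Z^T$.

We now define the stacks on which $G$ must be a near isometry. Let $\mathcal J$ be the family of all index sets
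$$\{j:\ \tau_1\le\|\tilde Pa_j\|^2\|\tilde Qc_j\|^2<\tau_2\},\qquad \tilde P,\tilde Q\in\mathbb R^{r\times m},\quad\tau_1,\tau_2\in\mathbb R .$$
By (T1), $\log|\mathcal J|\lesssim m\ell^2$. Let $\mathcal E$ be the union of the four sets below, in which the matrices $P,Q\in\mathbb R^{m\times m}$ and the scalars $s_j$ are arbitrary.

- $\mathcal E_0$ contains the stacks $(z_ju_jv_j^T)$ with $\|z\|\le1$ and with $(u_j)$ and $(v_j)$ spread.
- $\mathcal E_1$ contains the stacks $(u_jy_j^T)$ with $\sum\|y_j\|^2\le1$, where $(u_j)$ is spread and $u_j=s_jPa_j$.
- $\mathcal E_2$ contains the stacks $(y_jv_j^T)$ with $\sum\|y_j\|^2\le1$, where $(v_j)$ is spread and $v_j=s_jQc_j$.
- $\mathcal E_3$ contains the stacks $(\mathbf 1_{j\in J}\,PX_jQ^T)$ of Frobenius norm at most one, with $J\in\mathcal J$.

The set $\mathcal E$ is symmetric and does not depend on $G$. Its elements have Frobenius norm at most one and blocks of rank at most one. Let $\|\cdot\|_{\mathcal E}$ be the norm whose unit ball is the closed convex hull of $\mathcal E$.

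**Proposition 2.** *Fix $\delta\in(0,1)$. For suitable $\alpha_0,\alpha_1$, with probability at least $1-2\exp(-\alpha_1L/\ell^2)$, every stack $Z$ of $m\times m$ blocks satisfies*
$$\big|\,\|GZ\|_F^2/L-\|Z\|_F^2\,\big|\le\frac\delta\ell\,\|Z\|_{\mathcal E}^2 . \tag{3}$$

To apply (T4) we need covering numbers in operator norm. We first cover the projections of $\mathcal E$ in Frobenius norm.

**Lemma 3.** *Let $\Pi$ be the orthogonal projector onto a $p$-dimensional subspace of $\mathbb R^{m\times m}$, and let $Z\Pi$ be the stack of projected blocks. For $d^{-4}\le\gamma\le1$,*
$$\log N(\mathcal E\Pi,\|\cdot\|_F,\gamma)\lesssim mp\,\ell^3/\gamma^2 .$$

*Proof.* Assume $p\ge1$. It suffices to build $O(\gamma)$-nets for all $\gamma\in[d^{-5},1]$. Put $\nu=mp/\gamma^2$. Take an orthonormal basis $F_1,\dots,F_p$ of the subspace, and let $\Lambda=\sum F_iF_i^T$ and $\Lambda'=\sum F_i^TF_i$. Both have trace $p$. The projection of $uv^T$ has squared norm
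$$\sum_i(u^TF_iv)^2\le\min\big\{u^T\Lambda u\,\|v\|^2,\ \|u\|^2\,v^T\Lambda'v\big\}. \tag{4}$$
Let $O,O'$ be the spectral projectors of $\Lambda,\Lambda'$ for the eigenvalues above $\gamma^2$. Their ranks are at most $p/\gamma^2$. By (4), multiplying all blocks of $Z\in\mathcal E$ by $O$ on the left, or by $O'$ on the right, moves $Z\Pi$ by at most $\gamma$.

*The set $\mathcal E_3$.* We may replace $P,Q$ by $OP,O'Q$, which together have at most $2\nu$ parameters. For each $J\in\mathcal J$, the stack is a quadratic function of these parameters. By (T1), the total log-size is $\lesssim m\ell^2+\nu\ell$.

*The set $\mathcal E_1$.* Delete the blocks with $\|y_j\|^2\le1/\nu$. By (4), the squared error is at most $\nu^{-1}\sum_ju_j^T\Lambda u_j\le\gamma^2$. At most $\nu$ blocks remain, and there are at most $(d+1)^\nu$ choices for their indices.

Replace the remaining $u_j$ by $Ou_j=s_jOPa_j$. This family is spread and is a quadratic function of at most $2\nu$ parameters. By (T1), it lies within $\gamma$ of a spread family $(u'_j)$ taken from a list of log-size $\lesssim\nu\ell$. Using $(u'_j)$ instead moves the stack by at most $\gamma$.

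For fixed $(u'_j)$, the linear map $y\mapsto(u'_jy_j^T)\Pi$ has operator norm at most one. Its squared Frobenius norm is $\sum_ju_j'^T\Lambda u'_j\le mp$, so at most $\nu$ of its singular values exceed $\gamma$. The image of the unit ball therefore has a $2\gamma$-net of log-size $\lesssim\nu\ell$. The set $\mathcal E_2$ is treated symmetrically.

*The set $\mathcal E_0$.* We bound the Gaussian width of $\mathcal E_0\Pi$. It equals $\mathbb E\sup\sum_jz_ju_j^T\Upsilon_jv_j$, where $\Upsilon_j=\sum_ig_{ji}F_i$ with independent standard Gaussians $g_{ji}$.

Put $\bar\Lambda=\Lambda+I/m$ and $\bar\Lambda'=\Lambda'+I/m$, which have trace at most $2p$. Let $O_s$ and $O'_t$ be their spectral projectors for $(2^{s-1},2^s]$ and $(2^{t-1},2^t]$. Only $O(\ell)$ of these are nonzero. The Gaussian series $O_s\Upsilon_jO'_t$ has $\sigma^2\le\max(2^s,2^t)$. By (T2) and a union bound,
$$\xi=\max_{j,s,t}\frac{\|O_s\Upsilon_jO'_t\|}{2^{s/2}+2^{t/2}}\quad\text{satisfies}\quad\mathbb E\,\xi\lesssim\sqrt\ell .$$
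For $\|u\|,\|v\|\le1$, Cauchy–Schwarz in $s$ and $t$ gives
$$|u^T\Upsilon_jv|\le\xi\sum_{s,t}(2^{s/2}+2^{t/2})\|O_su\|\,\|O'_tv\|\lesssim\xi\,\ell\Big(\sqrt{u^T\bar\Lambda u}+\sqrt{v^T\bar\Lambda'v}\Big).$$
A spread family satisfies $\sum_ju_j^T\bar\Lambda u_j\le2mp$, and similarly for $(v_j)$. By Cauchy–Schwarz in $j$, the width is $\lesssim\ell^{3/2}\sqrt{mp}$. Sudakov's inequality gives a net of log-size $\lesssim\nu\ell^3$. ∎

**Lemma 4.** *For $d^{-2}\le s\le1$, we have $\log N(\mathcal E,\|\cdot\|,s)\lesssim m\ell^6/s^2$.*

*Proof.* Fix $s\in[d^{-3},1]$.

*Row selection.* Let $Y\neq0$ be a $d\times m^2$ matrix with $\|Y\|_F\le\gamma$, where $\gamma\ge s$. We claim that $Y$ has $q\lesssim\ell\gamma^2/s^2$ rows such that the projector $\Pi$ onto their span satisfies $\|Y(I-\Pi)\|\le s$.

Draw $q$ rows independently, with probabilities proportional to their squared norms, and normalize them to unit vectors $y_i$. The matrix
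$$\widehat\Sigma=\frac1q\sum_{i=1}^q\big(\|Y\|_F^2\,y_iy_i^T+s^2I\big)$$
has mean $\Sigma=Y^TY+s^2I$. After conjugation by $\Sigma^{-1/2}$, each summand has norm at most $2\gamma^2/(qs^2)$. By (T2), $\widehat\Sigma\succeq\Sigma/2$ with positive probability for some $q\lesssim\ell\gamma^2/s^2$. A unit vector $f$ orthogonal to all the $y_i$ then satisfies $s^2\ge(\|Yf\|^2+s^2)/2$. This proves the claim, which is trivial for $Y=0$.

*Encoding.* Let $Z\in\mathcal E$. Its blocks have rank at most one, so each can be rounded to an element of a fixed set of log-size $\lesssim m\ell$. This gives a stack $Z^\circ$ with $\|Z-Z^\circ\|_F\le s/4$.

Put $\gamma_t=2^{1-t}$. We construct projectors $\Pi_t$ and stacks $W_t=W_t\Pi_t$ such that
$$Y_t=Z^\circ\Pi_t-W_t\quad\text{satisfies}\quad\|Y_t\|_F\le\gamma_t .$$
Start with $\Pi_0=I$ and $W_0=0$. While $\gamma_t>s$, perform two steps.

1. Apply row selection to $Y_t$, and let $\Pi_{t+1}$ be the resulting projector. Record the selected indices and the corresponding blocks of $Z^\circ$. Together with $\Pi_t$ and $W_t$, this record determines $\Pi_{t+1}$. It takes $\lesssim m\ell^2/s^2$ bits.
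2. Record a point $W_{t+1}$ within $\gamma_t/4$ of $Z\Pi_{t+1}$, from a fixed net of $\mathcal E\Pi_{t+1}$. The rank of $\Pi_{t+1}$ is $\lesssim\ell\gamma_t^2/s^2$, so by Lemma 3 this takes $\lesssim m\ell^4/s^2$ bits.

Then $\|Y_{t+1}\|_F\le s/4+\gamma_t/4\le\gamma_{t+1}$, as required. The process stops after $T\lesssim\ell$ rounds.

The ranges of the $\Pi_t$ are decreasing, because $Y_t=Y_t\Pi_t$. Hence $Y_t\Pi_{t+1}=Y_{t+1}+W_{t+1}-W_t\Pi_{t+1}$, and summing gives
$$Z^\circ-\sum_{t<T}(W_{t+1}-W_t\Pi_{t+1})=\sum_{t<T}Y_t(\Pi_t-\Pi_{t+1})+Y_T\Pi_T .$$
The sum on the left is determined by the record. The $T+1$ terms on the right have operator norm at most $s$ and mutually orthogonal row spaces, so their sum has norm at most $s\sqrt{T+1}$.

Thus $\lesssim m\ell^5/s^2$ bits determine $Z$ up to $O(s\sqrt\ell)$ in operator norm. Rescaling $s$ proves the lemma. ∎

*Proof of Proposition 2.* Apply (T4) to $\mathcal B=(\mathcal E+\mathcal E)/2$ with $\epsilon=\delta/(2\ell)$. For $s\ge d^{-2}$ use Lemma 4. For smaller $s$ use the volumetric bound $\log N\le d^3\log(3/s)$. This gives $\chi\lesssim\sqrt m\,\ell^4$, so (2) implies the condition on $L$.

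By polarization, the bilinear form $\langle GZ,GZ'\rangle/L-\langle Z,Z'\rangle$ is at most $2\epsilon$ in absolute value on $\mathcal E\times\mathcal E$. The same bound holds on the closed convex hulls, which is (3). ∎

### D. Spread solutions are close to the true one

The next lemma shows that separate factorizations on the left and on the right suffice to bound $\|\cdot\|_{\mathcal E}$.

**Lemma 5.** *Suppose that $Z_j=\Xi_jW_j=W'_j\Psi_j^T$ for all $j$, where $(\Xi_j\Xi_j^T)$ and $(\Psi_j\Psi_j^T)$ are spread. Then $\|Z\|_{\mathcal E}\lesssim\|W\|_F+\|W'\|_F$.*

*Proof.* Let $B_j=\Xi_j^\dagger Z_j(\Psi_j^T)^\dagger$. Then
$$Z_j=\Xi_jB_j\Psi_j^T,\qquad\|\Xi_jB_j\|_F\le\|W'_j\|_F,\qquad\|B_j\Psi_j^T\|_F\le\|W_j\|_F .$$
Take a singular value decomposition $B_j=\sum_k\sigma_ke_kf_k^T$, and put
$$x_k=\Xi_je_k,\qquad y_k=\Psi_jf_k,\qquad\pi_k=\min(\|x_k\|^2,\|y_k\|^2).$$
Then $Z_j=\sum_k\sigma_kx_ky_k^T$ and $\sum_k\pi_k\le\|\Xi_j\|_F^2\le1$.

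Independently for each $j$, pick $k$ with probability $\pi_k$ and set
$$u_j=\frac{x_k}{\|x_k\|},\qquad v_j=\frac{y_k}{\|y_k\|},\qquad z_j=\frac{\sigma_k\|x_k\|\,\|y_k\|}{\pi_k}.$$
With the remaining probability set all three to zero. We obtain $\mathbb E\,z_ju_jv_j^T=Z_j$, $\mathbb E\,u_ju_j^T\preceq\Xi_j\Xi_j^T$, $\mathbb E\,v_jv_j^T\preceq\Psi_j\Psi_j^T$, and
$$\mathbb E\,z_j^2\le\sum_k\sigma_k^2\max(\|x_k\|^2,\|y_k\|^2)\le\|W_j\|_F^2+\|W'_j\|_F^2 .$$
Let $\rho=\max\{1,\|\sum u_ju_j^T\|/m,\|\sum v_jv_j^T\|/m\}$. By (T2), $\mathbb E\rho^2\lesssim1$. The families $(u_j/\sqrt\rho)$ and $(v_j/\sqrt\rho)$ are spread, so the random stack has $\mathcal E$-norm at most $\rho\|z\|$. Jensen's inequality and Cauchy–Schwarz conclude the proof. ∎

The following proposition is the core of the argument. It does not assume that the true factors are spread in the coordinates $(P,Q)$, and these coordinates may depend on $G$.

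**Proposition 3.** *Suppose that (3) holds with a small enough absolute constant $\delta$. Let $P,Q$ be any $m\times m$ matrices, and put $\tilde X_j=PX_jQ^T$. Let $Z$ satisfy $DZ=D\tilde X$ and*
$$Z_j=U_j\tilde X_j+U_j^{1/2}Y_j=\tilde X_jV_j+Y'_jV_j^{1/2}, \tag{5}$$
*where $(U_j)$ and $(V_j)$ are spread. If $\|Z-\tilde X\|_F$, $\|Y\|_F$ and $\|Y'\|_F$ are all at most $\theta$, then $\|Z-\tilde X\|_F\le\theta/12$.*

*Proof.* By scaling, assume $\theta=1$. Put $\Delta=Z-\tilde X$. Since $G\Delta=0$, by (3) it suffices to prove that $\|\Delta\|_{\mathcal E}\lesssim\sqrt\ell$.

*Step 1: grouping the blocks by size.* Write $\tilde X_j=\lambda_j\hat a_j\hat c_j^T$, where $\lambda_j=\|Pa_j\|\,\|Qc_j\|$ and $\hat a_j,\hat c_j$ are the normalizations of $Pa_j,Qc_j$. If $\lambda_j=0$, set $\hat a_j=\hat c_j=0$. By (T3), there are $\tilde P,\tilde Q\in\mathbb R^{r\times m}$ such that
$$\tilde\lambda_j=\|\tilde Pa_j\|\,\|\tilde Qc_j\|\in[\lambda_j/2,\,2\lambda_j].$$
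Let $t_0=\lceil\log_2d\rceil$. Partition the indices into

- a top class $\{\tilde\lambda_j\ge1\}$,
- middle classes $\{2^{-t}\le\tilde\lambda_j<2^{1-t}\}$ for $1\le t\le t_0$,
- a bottom class $\{\tilde\lambda_j<2^{-t_0}\}$.

Every class $J$ belongs to $\mathcal J$. For blocks $B_j$, write $\|B_j\|_J=(\sum_{j\in J}\|B_j\|_F^2)^{1/2}$. Put $w_J=\|\Delta_j\|_J+\|Y_j\|_J+\|Y'_j\|_J$, increased by one for the bottom class. By Cauchy–Schwarz, $\sum_Jw_J\lesssim\sqrt\ell$. It remains to show that the restriction of $\Delta$ to each class $J$ has $\mathcal E$-norm $\lesssim w_J$.

*Step 2: removing the crowded directions.* We claim that there is an orthogonal projector $O$ such that the vectors $p_j=(I-O)\hat a_j$ satisfy
$$\sum_{j\in J}p_jp_j^T\preceq4mI,\qquad\|O\tilde X_j\|_J\le16\,w_J . \tag{6}$$
For the bottom class take $O=I$, since $\|\tilde X_j\|_J\le2/\sqrt d\le1$.

For any other class, let $\hat A$ and $\hat A'$ have columns $\hat a_j$ and $U_j\hat a_j$, for $j\in J$. Let $O$ be the spectral projector of $\hat A\hat A^T$ for the eigenvalues above $4m$. This gives the first part of (6). We have $\|\hat A'\|\le\sqrt m$ because $(U_j)$ is spread. By (5), $\tilde X_j-U_j\tilde X_j=U_j^{1/2}Y_j-\Delta_j$, so
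$$\Big(\sum_{j\in J}\lambda_j^2\,\|\hat a_j-U_j\hat a_j\|^2\Big)^{1/2}\le\min(w_J,2). \tag{7}$$

In the top class $\lambda_j\ge1/2$, so $\|\hat A-\hat A'\|_F\le4\le\sqrt m$. Hence $\|\hat A\|^2\le4m$ and $O=0$.

In a middle class, let $k$ be the rank of $O$. Then $\|O\hat A'\|_F\le\sqrt{mk}\le\frac12\|O\hat A\|_F$, and therefore $\|O\hat A\|_F\le2\|\hat A-\hat A'\|_F$. The weights $\lambda_j$ vary by a factor of at most $8$ within the class, so (7) gives (6).

Symmetrically, there are a projector $O'$ and vectors $q_j=(I-O')\hat c_j$ with $\sum_{j\in J}q_jq_j^T\preceq4mI$ and $\|\tilde X_jO'\|_J\le16w_J$.

*Step 3: decomposing $\Delta$.* For $j\in J$ define the contractions $E_j=I-p_jp_j^T$ and $F_j=I-q_jq_j^T$. They satisfy
$$E_j\hat a_j=O\hat a_j+\|O\hat a_j\|^2p_j,\qquad F_j\hat c_j=O'\hat c_j+\|O'\hat c_j\|^2q_j . \tag{8}$$
In particular, $\|E_j\tilde X_j\|_J\lesssim w_J$ and $\|\tilde X_jF_j\|_J\lesssim w_J$. Now write
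$$\Delta_j=p_jp_j^T\Delta_j+E_j\Delta_jq_jq_j^T-E_j\tilde X_jF_j+E_jZ_jF_j ,$$
and regard each of the four terms as a stack supported on $J$.

The family $(p_j/2)$ is spread and has the form $s_j(I-O)Pa_j$. So the first term lies in $2w_J\mathcal E_1$. Likewise the second lies in $2w_J\mathcal E_2$.

For the third term, (8) gives
$$E_j\tilde X_jF_j=\lambda_j\|O\hat a_j\|^2\,p_j(F_j\hat c_j)^T+\lambda_j\|O'\hat c_j\|^2\,(O\hat a_j)\,q_j^T+O\tilde X_jO' .$$
By (6), these three stacks lie in $32w_J\mathcal E_1$, $32w_J\mathcal E_2$ and $16w_J\mathcal E_3$ respectively.

For the fourth term, (5) gives two factorizations:
$$E_jZ_jF_j=(E_jU_j^{1/2})\,(U_j^{1/2}\tilde X_jF_j+Y_jF_j)=(E_j\tilde X_jV_j^{1/2}+E_jY'_j)\,(F_jV_j^{1/2})^T .$$
The two factors that contain $\tilde X_j$ have $\|\cdot\|_J\lesssim w_J$. Moreover $\operatorname{tr}(E_jU_jE_j)\le1$, and
$$\sum_{j\in J}E_jU_jE_j\preceq2\sum_{j\in J}U_j+2\sum_{j\in J}p_jp_j^TU_jp_jp_j^T\preceq10\,mI .$$
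The same bounds hold for $F_jV_jF_j$. Lemma 5, with $\Xi_j=E_jU_j^{1/2}/4$ and $\Psi_j=F_jV_j^{1/2}/4$, shows that the fourth term has $\mathcal E$-norm $\lesssim w_J$. ∎

From now on $\delta$ is fixed as in Proposition 3. We work on the intersection of the events of Lemma 1 and Proposition 2, which has the probability stated in Theorem 1.

### E. DCPD uniqueness

**Proposition 4.** *The DCPD of the original tensor $\mathcal T^0$ is unique. It is obtained from the compressed stack $X$ by solving two linear systems.*

*Proof.* *Uniqueness after compression.* Let $DZ=DX$, where $Z$ has at most $R$ nonzero blocks $Z_j=a'_jc_j'^T$. For subspaces $\mathcal U,\mathcal V\subseteq\mathbb R^m$, let $h(\mathcal U,\mathcal V)$ count the nonzero blocks with $a'_j\in\mathcal U$ or $c'_j\in\mathcal V$. Choose a pair that maximizes
$$h(\mathcal U,\mathcal V)-km/8,\qquad k=\dim\mathcal U+\dim\mathcal V .$$
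The maximum is nonnegative, as the zero subspaces show.

Let $P_0,Q_0$ be the orthogonal projectors onto $\mathcal U^\perp,\mathcal V^\perp$. Let $I$ be a set of nonzero blocks not counted by $h$. Adding the vectors $(a'_j)_{j\in I}$ to $\mathcal U$ cannot increase the objective, so
$$|I|\le\frac m8\operatorname{rank}(P_0a'_j)_{j\in I}.$$
By (1), the vectors $P_0a'_j$ of the uncounted blocks have density at most $m/8$. So do the vectors $Q_0c'_j$.

Lemma 2(c) gives invertible $P_1,Q_1$ that make these two families spread after normalization. Put $P=P_1P_0$, $Q=Q_1Q_0$, $\tilde Z_j=PZ_jQ^T$ and $\tilde X_j=PX_jQ^T$. The orthogonal projectors $U_j,V_j$ onto the column and row spaces of $\tilde Z_j$ form spread families, and $\tilde Z$ satisfies (5) with $Y=Y'=\tilde Z-\tilde X$. Proposition 3 with $\theta=\|\tilde Z-\tilde X\|_F$ yields $\tilde Z=\tilde X$.

The stack $\tilde Z$ has at most $R-km/8$ nonzero blocks. Let $\kappa'<m/8$ be the larger density of the two compressed true factors. A subspace of dimension $t$ contains at most $\kappa't$ columns of either factor, so $\tilde X$ has at least $R-k\kappa'$ nonzero blocks. Hence $k=0$. Then $P$ and $Q$ are invertible, and $Z=X$.

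*Two independent families.* The vectors $D_j\otimes c_j$ of the selected atoms are linearly independent. Otherwise, choose $Q$ by Lemma 2(c) so that the vectors $\hat c_j=Qc_j/\|Qc_j\|$ are spread. There is then a relation $\sum_jz_jD_j\otimes\hat c_j=0$ with $\|z\|=1$. For any unit vector $e$, the stack $(z_je\,\hat c_j^T)$ lies in $\mathcal E_2$, has Frobenius norm one, and is annihilated by $G$. This contradicts (3).

In the same way the vectors $a_j\otimes D_j$ are independent, and hence so are the vectors $a_j^0\otimes D_j$.

*Lifting.* The nonzero blocks of $X$ identify the selected atoms. For each of them, let $\check c_j$ be a nonzero row of $X_j$. Using the scaling ambiguity, assume that $\Omega_Cc_j^0=\check c_j$. Solve first for $(x_j)$ and then for $(y_j)$ in
$$\sum_jx_j\otimes D_j\otimes\check c_j=(I\otimes I\otimes\Omega_C)\,\mathcal T^0,\qquad\sum_jx_j\otimes D_j\otimes y_j=\mathcal T^0 .$$
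By independence, the only solutions are $x_j=a_j^0$ and $y_j=c_j^0$.

By the first part, any DCPD of $\mathcal T^0$ with at most $R$ terms compresses to $X$. It therefore selects the same atoms, and after scaling its factors solve the same two systems. So it equals $X^0$. ∎

## V. Decomposition Algorithm

### A. A semidefinite program with two outcomes

The algorithm maintains coordinates $P,Q$, an estimate $\hat X$ of the stack $\tilde X=(PX_jQ^T)$, and a radius $\eta$, such that
$$\|\hat X-\tilde X\|_F\le\eta . \tag{9}$$
Let $\mathcal K$ be the set of families $(Z_j,U_j,V_j,\Gamma_j,\Gamma'_j)$ of $m\times m$ matrices satisfying
$$
\begin{gathered}
DZ=(P\otimes I\otimes Q)\,\mathcal T,\qquad\operatorname{tr}U_j\le1,\qquad\operatorname{tr}V_j\le1,\\[2pt]
\begin{pmatrix}U_j&Z_j\\ Z_j^T&\Gamma_j\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\Gamma'_j&Z_j\\ Z_j^T&V_j\end{pmatrix}\succeq0,\\[2pt]
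\max\Big\{\sum_j\operatorname{tr}\Gamma_j,\ \sum_j\operatorname{tr}\Gamma'_j\Big\}-2\langle Z,\hat X\rangle+\|\hat X\|_F^2\le4\eta^2 .
\end{gathered}\tag{10}
$$
This set is convex and compact. Under (9) it contains the **true point**
$$Z_j=\tilde X_j,\quad U_j=\hat a_j\hat a_j^T,\quad V_j=\hat c_j\hat c_j^T,\quad\Gamma_j=\tilde X_j^T\tilde X_j,\quad\Gamma'_j=\tilde X_j\tilde X_j^T,$$
with $\hat a_j,\hat c_j$ as in the proof of Proposition 3.

For $H,H'\succeq0$ with $\operatorname{tr}H+\operatorname{tr}H'\le1$, put
$$g(H,H')=\min_{\mathcal K}\Big(\big\langle H,\textstyle\sum_jU_j\big\rangle+\big\langle H',\sum_jV_j\big\rangle\Big).$$
By the minimax theorem,
$$\max_{H,H'}g(H,H')=\min_{\mathcal K}\max\Big\{\big\|\textstyle\sum_jU_j\big\|,\ \big\|\sum_jV_j\big\|\Big\}. \tag{11}$$
Hence at least one of the two steps below is always available.

> **Algorithm 1: Refine or rescale**
>
> **INPUT:** compressed tensor $\mathcal T$, dictionary $D$, a bound $\eta_0\ge\|X\|_F$, accuracy $\varepsilon\le\eta_0$.
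>
> Set $P=Q=I$, $\hat X=0$, $\eta=\eta_0$, $k=0$.
>
> **while** $2^k\eta>\varepsilon$, perform one of the following steps.
>
> - **Refine.** Find a point of $\mathcal K$ with $\sum U_j\preceq mI$ and $\sum V_j\preceq mI$. Set $\hat X$ to its $Z$, rounded with Frobenius error at most $\eta/4$. Then halve $\eta$.
> - **Rescale.** Find $H,H'$ as above with $g(H,H')\ge m/2$. Set $P\leftarrow(I-H/2)P$, $Q\leftarrow(I-H'/2)Q$, $\hat X_j\leftarrow(I-H/2)\hat X_j(I-H'/2)$ and $k\leftarrow k+1$.
>
> **OUTPUT:** the stack $(P^{-1}\hat X_jQ^{-T})$.

### B. Convergence

**Proposition 5.** *Let $\omega_A,\omega_C$ be the constants of Lemma 2(a) for the two compressed factors. Algorithm 1 stops after at most*
$$32(\omega_A+\omega_C)/m+\log_2(\eta_0/\varepsilon)+1$$
*iterations, and its output is within $\varepsilon$ of $X$ in Frobenius norm.*

*Proof.* Inequality (9) holds initially. A rescaling step preserves it, since it multiplies the blocks of the error by contractions.

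Consider a refinement step. By the Schur complement, $Z_j=U_j^{1/2}W_j$ with $\|W_j\|_F^2\le\operatorname{tr}\Gamma_j$. Hence (10) gives
$$\|W\|_F^2-2\langle Z,\hat X\rangle+\|\hat X\|_F^2\le4\eta^2 .$$
Since $U_j\preceq I$, the left side is at least $\|Z-\hat X\|_F^2$. It is also at least $\sum_j\|W_j-U_j^{1/2}\hat X_j\|_F^2$.

Put $Y_j=W_j-U_j^{1/2}\tilde X_j$. The first identity in (5) holds, and (9) gives $\|Z-\tilde X\|_F\le3\eta$ and $\|Y\|_F\le3\eta$. The second identity and its bound follow symmetrically. Proposition 3 yields $\|Z-\tilde X\|_F\le\eta/4$. After rounding, (9) holds with radius $\eta/2$.

Next we count the rescaling steps. The true point lies in $\mathcal K$, so at such a step
$$\big\langle H,\textstyle\sum_j\hat a_j\hat a_j^T\big\rangle+\big\langle H',\sum_j\hat c_j\hat c_j^T\big\rangle\ge m/2 .$$
By Lemma 2(b), the sum of the potentials $\Phi$ of the two true factors drops by at least $3m/16-m/8=m/16$. The matrices $P,Q$ remain invertible contractions. By Lemma 2(a), $k\le16(\omega_A+\omega_C)/m$ throughout.

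The stopping rule allows at most $k+\log_2(\eta_0/\varepsilon)+1$ refinement steps, which gives the iteration bound.

Finally, $(1-x/2)^{-1}\le2^x$ on $[0,1]$, and $\|H\|+\|H'\|\le1$. Each rescaling therefore at most doubles $\|P^{-1}\|\,\|Q^{-1}\|$. The output error is at most $2^k\eta\le\varepsilon$. ∎

### C. Complexity

*Proof of Theorem 1.* Parts 1 and 2 are Propositions 4 and 5. For part 3, let $\mathrm{poly}$ denote a polynomial in $K,M,d,\beta$.

The entries of the compressed stack $X$ are rationals with a known polynomial bound on their bit length. We may take $\eta_0=2^{\mathrm{poly}}$ and $\varepsilon=2^{-\mathrm{poly}}$, recover $X$ exactly by continued fractions, and lift it by Proposition 4. By Lemma 2(a) and Proposition 5, the number of iterations is polynomial. It remains to implement one iteration.

Perturb the true point by taking
$$U_j=(1-2\tau)\hat a_j\hat a_j^T+\frac\tau mI,\qquad\Gamma_j=\frac{\tilde X_j^T\tilde X_j}{1-2\tau}+\tau I,$$
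and similarly for $V_j,\Gamma'_j$. For a small enough $\tau=2^{-\mathrm{poly}}$, every inequality in (10) then holds with slack at least $\tau/m$. Within the rational affine space defined by its equality constraint, $\mathcal K$ therefore contains a ball of radius $2^{-\mathrm{poly}}$ and lies in a ball of radius $2^{\mathrm{poly}}$. Under these conditions, the ellipsoid method finds in polynomial time a rational point of $\mathcal K$ that minimizes an efficiently computable convex Lipschitz function to any prescribed accuracy [22].

Minimize the right side of (11) to within $1$. If the point found has value at most $m$, refine. Otherwise the value of (11) exceeds $m-1$. The function $g$ is concave and $O(d)$-Lipschitz, and it can be evaluated by the same method. Maximizing it to within $1$ gives $g(H,H')>m-2$. Since $m\ge16$, we can round $H,H'$ to admissible dyadic matrices with $O(\ell)$ bits per entry while keeping $g\ge m/2$, and then rescale.

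Each rescaling adds $O(\ell)$ bits to the entries of $P$, $Q$ and $\hat X$, and each refinement rounds $\hat X$. All numbers therefore keep polynomial bit length. ∎

## VI. Conclusions

With a random dictionary, the uniqueness and the tractability of the DCPD are controlled by the densities of the two unknown factors. When $L\ge\min(K,M)$, the sufficient condition for polynomial-time recovery is within logarithmic factors of the necessary condition for identifiability, for every pair of factors. No initial guess and no bound on the conditioning are needed.

The result concerns noiseless data and distinct atoms. The exponent of the logarithm has not been optimized, and the algorithm is not meant to compete in speed with alternating least squares. We do not know whether the term $\sqrt R$ in (2) can be removed when the dictionary mode is the shortest. Sharp bounds under noise, and a checkable condition on a measured spectral library that could replace randomness, also remain open.
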